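\documentclass[11pt,a4paper,leqno]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\Pm}{\mathcal{P}_{\min}}
\newcommand{\ov}{\overline{v}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\eu}{\mathrm{e}}

\title{How Far from the Core Is the Shapley Value\\ of the $\Pm$-Restricted Game?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the $\Pm$-restricted game on a weighted graph, every coalition is split by deleting its minimum weight edges. Very few weighted graphs transmit convexity to this game. On the other graphs, we ask what fraction of its restricted worth each coalition is sure to receive from the Shapley value, when the underlying game is convex and zero-normalized. Up to a factor $3$ in each direction, this fraction depends only on the unweighted graph $G_1$ formed by the edges whose weight is not the overall minimum. It is at least $5/6$ if $G_1$ is a forest and at least $1/3$ if $G_1$ is cycle-complete, and both constants are best possible. It is at least $1/(d+3)$ if the biconnected components of $G_1$ have diameter at most $d$. Its minimum over all weighted graphs with $n$ vertices is of order $\ln n\,\ln\ln n/(n\ln\ln\ln n)$, and the same order is obtained for the Myerson value.
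\end{abstract}

\section{Introduction}

Let $N$ be a set of $n$ players. A cooperative game $(N,v)$ gives a worth $v(A)$ to each coalition $A\subseteq N$, with $v(\emptyset)=0$. The underlying games in this paper are zero-normalized, that is, single players have worth $0$. When the players are the vertices of a graph, \citet{Myerson} replaces $v(A)$ by the total worth of the connected components of $A$. For a weighted graph $G=(N,E,w)$, \citet{GS} proposed a finer rule. One first deletes the minimum weight edges of the subgraph induced by $A$. The remaining components form a partition $\Pm(A)$ of $A$, and the $\Pm$-restricted game is
\[
\ov(A)=\sum_{F\in\Pm(A)}v(F),\qquad A\subseteq N.
\]
There is \emph{inheritance of convexity} if $\ov$ is convex whenever $v$ is. For Myerson's restriction, inheritance holds exactly on cycle-complete graphs \citep{NB}. For $\Pm$, the connected graphs with this property were characterized by \citet{Skoda17b}. They carry at most three different weights, and the position of the light edges is tightly constrained. Characterizations are also known for convexity limited to connected coalitions \citep{Skoda19} and for a componentwise variant of $\Pm$ \citep{Skoda20}.

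One of the reasons given by \citet{Skoda17b} for studying inheritance is that the Shapley value of a convex game lies in its core \citep{Shapley}: no coalition is paid less than it could obtain alone. Since inheritance is so rare, it is natural to ask how much of this guarantee is left without it. Let $\Phi$ be the Shapley value. We define the \emph{stability ratio} $\rho(G)$ as the largest $\alpha\in[0,1]$ such that
\begin{equation}\label{eq:rho}
\sum_{i\in A}\Phi_i(\ov)\geq\alpha\,\ov(A)
\end{equation}
for all $A\subseteq N$ and all zero-normalized convex games $(N,v)$. For an unweighted graph $H$, the ratio $\rho_M(H)$ is defined in the same way from Myerson's restricted game, whose Shapley value is the Myerson value.

The equality $\rho(G)=1$ is equivalent to inheritance of convexity (Proposition~\ref{prop:one}), so the characterization of \citet{Skoda17b} settles this extreme case. Below $1$, the picture is quite different, as the number of weights hardly matters. Let $E_1$ be the set of minimum weight edges of $G$ and let $G_1=(N,E\setminus E_1)$. We prove in Theorem~\ref{th:compare} that
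\[
\tfrac13\,\rho_M(G_1)\leq\rho(G)\leq 3\,\rho_M(G_1).
\]
Cycle-completeness of $G_1$ is one of the conditions in two of the three characterizations of \citet{Skoda17b}. This condition alone gives $\rho(G)\geq1/3$, and $1/3$ cannot be increased (Corollary~\ref{cor:third}). If $G_1$ is a forest, we obtain an exact formula for $\rho(G)$ and the sharp bound $\rho(G)\geq5/6$ (Theorem~\ref{th:forest}). Thus on a tree with arbitrary weights no coalition loses more than one sixth of its restricted worth. If the biconnected components of $G_1$ have diameter at most $d$, then $\rho(G)\geq1/(d+3)$ (Theorem~\ref{th:diameter}). Finally, the minimum of $\rho$ and the minimum of $\rho_M$ over graphs with $n$ vertices are both of exact order
\begin{equation}\label{eq:psi}
\psi(n)=\frac{\ln n\,\ln\ln n}{n\,\ln\ln\ln n}
\end{equation}
(Theorem~\ref{th:order}). The lower bounds hold for all zero-normalized convex games, including those with negative Harsanyi dividends.

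The closest earlier results are of two kinds. \citet{Slikker} and \citet{SV} study the inheritance, under Myerson's restriction, of properties such as average convexity which place the Shapley value exactly in the core. \citet{Meir} and \citet{BLV} use a multiplicative relaxation like (\ref{eq:rho}) for games on graphs, but they look for the best allocation in games whose core may be empty. Here the core is never empty (Remark~\ref{rem:core}) and the allocation is prescribed. We know of no earlier study of the values of $\rho$ or $\rho_M$ below $1$.

Section~\ref{sec:prelim} fixes the notation and collects basic inequalities. Section~\ref{sec:compare} compares $\rho$ with $\rho_M$. Section~\ref{sec:classes} treats forests and biconnected components of small diameter. Section~\ref{sec:order} determines the worst case for $n$ players.

\section{Preliminary definitions and results}\label{sec:prelim}

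We write $A+i$ for $A\cup\{i\}$ and $A-i$ for $A\setminus\{i\}$. Graphs are simple, an edge is identified with the set of its two end-vertices, and weighted graphs have at least one edge. We denote by $E(A)$ the set of edges contained in $A$ and by $\sigma(A)$ their minimum weight, with $\sigma(A)=+\infty$ if $E(A)=\emptyset$. For a graph $H$ on $N$, the subgraph induced by $A$ is $H[A]$, and the Myerson restricted game is $v^H(A)=\sum_C v(C)$, where $C$ runs over the components of $H[A]$. A graph is \emph{cycle-complete} if the vertices of each cycle are pairwise adjacent. This means that all its biconnected components are complete.

A game is \emph{convex} if $v(A\cup B)+v(A\cap B)\geq v(A)+v(B)$ for all $A,B\subseteq N$. From now on, $v$ always denotes a zero-normalized convex game. Such a game is superadditive, non-negative and monotone, and therefore $v^H$ and $\ov$ are monotone. The game $v_A(T)=v(T\cap A)$ is again convex. The unanimity game $u_S$ equals $1$ on the supersets of $S$ and $0$ elsewhere.

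For a game $g$ and $i\in T$, let $\Delta_ig(T)=g(T)-g(T-i)$. The Shapley value is
\[
\Phi_i(g)=\sum_{T\ni i}\pi(T)\,\Delta_ig(T),\qquad
\pi(T)=\frac{(|T|-1)!\,(n-|T|)!}{n!}.
\]
It is the expected marginal contribution of $i$ when the players arrive, or leave, in a uniformly random order. We set $\Phi_A=\sum_{i\in A}\Phi_i$, so that $\Phi_N(g)=g(N)$. For a finite set $V$, let $V_t$ contain each element of $V$ independently with probability $t$. The formula of \citet{Owen} reads
\begin{equation}\label{eq:owen}
\Phi_i(g)=\int_0^1\Ex\,\Delta_ig(N_t+i)\,dt.
\end{equation}

We use two known results on inheritance.

\begin{theorem}[\citealp{NB}]\label{th:NB}
If $H$ is cycle-complete and $v$ is convex, then $v^H$ is convex.
\end{theorem}

\begin{theorem}[\citealp{Skoda17a}]\label{th:unanimity}
There is inheritance of convexity for $\Pm$ if and only if $\overline{u_S}$ is convex for all $\emptyset\neq S\subseteq N$.
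\end{theorem}

The next inequalities are standard. The first is used in this setting by \citet{GS}.

\begin{lemma}\label{lem:convex}
Let $A\subseteq B\subseteq N$.
\begin{enumerate}
\item If $\{B_1,\dots,B_p\}$ is a partition of $B$, then
\begin{equation}\label{eq:merge}
v(B)-\sum_jv(B_j)\geq v(A)-\sum_jv(A\cap B_j).
\end{equation}
\item If $\{A_1,\dots,A_p\}$ is a partition of $A$, then
\begin{equation}\label{eq:remove}
v(B)-v(B\setminus A)\leq\sum_j\bigl(v(B)-v(B\setminus A_j)\bigr).
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
For (\ref{eq:merge}), apply convexity to $A\cup B_1\cup\dots\cup B_{j-1}$ and $B_j$, and sum over $j$. For (\ref{eq:remove}), remove $A_1,\dots,A_p$ from $B$ in turn. By convexity, step $j$ lowers the worth by at most $v(B)-v(B\setminus A_j)$.
\end{proof}

\begin{lemma}\label{lem:marginal}
Let $H$ be a graph on $N$, let $A,T\subseteq N$, and let $g=(v_A)^H$. Then
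\begin{gather}
\Delta_iv^H(T)\geq\Delta_ig(T)\quad\text{for all }i\in T,\label{eq:support}\\
\sum_{i\in A\cap T}\Delta_ig(T)\geq g(T).\label{eq:euler}
\end{gather}
For a weighted graph $G$ we have $\ov(T)\leq v^{G_1}(T)$. If $T$ contains an edge of $E_1$, then equality holds, and
\begin{equation}\label{eq:G1}
\Delta_i\ov(T)\geq\Delta_iv^{G_1}(T)\quad\text{for all }i\in T.
\end{equation}
\end{lemma}

\begin{proof}
Let $C$ be the component of $i$ in $H[T]$ and let $C_1,\dots,C_p$ be the components of $H[C-i]$. Then
\[
\Delta_iv^H(T)=v(C)-\sum_jv(C_j),\qquad
\Delta_ig(T)=v(A\cap C)-\sum_jv(A\cap C_j).
\]
Applying (\ref{eq:merge}) to the partition $\{\{i\},C_1,\dots,C_p\}$ gives (\ref{eq:support}). If $i\in A$, superadditivity gives $\Delta_ig(T)\geq\Delta_iv(A\cap C)$. By (\ref{eq:remove}), the sum of the right-hand sides over $i\in A\cap C$ is at least $v(A\cap C)$. Summing over $C$ proves (\ref{eq:euler}).

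The partition $\Pm(T)$ refines the partition of $G_1[T]$ into components, and the two coincide if $T$ contains an edge of $E_1$. The remaining statements follow by superadditivity.
\end{proof}

\section{Comparison with the Myerson restricted game}\label{sec:compare}

We first identify the graphs on which nothing is lost.

\begin{proposition}\label{prop:one}
We have $\rho(G)=1$ if and only if there is inheritance of convexity for $\Pm$ on $G$.
\end{proposition}

\begin{proof}
If $\ov$ is convex, its Shapley value is in its core \citep{Shapley}. If inheritance fails, Theorem~\ref{th:unanimity} gives a set $S$ such that $\overline{u_S}$ is not convex. We have $|S|\geq2$, since $\overline{u_{\{i\}}}=u_{\{i\}}$. The game $\overline{u_S}$ is monotone with values in $\{0,1\}$, and it is neither null nor a unanimity game. It therefore has two distinct minimal coalitions $A$ and $B$ of worth $1$. A player in $B\setminus A$ has a positive Shapley value, so $\Phi_A(\overline{u_S})<1=\overline{u_S}(A)$.
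\end{proof}

\begin{remark}\label{rem:core}
The core of $\ov$ is non-empty on every weighted graph. Indeed, choose a core allocation of the subgame of $v$ on each block of $\Pm(N)$. Each block of $\Pm(A)$ lies in a block of $\Pm(N)$, so $A$ receives at least $\ov(A)$.
\end{remark}

\begin{theorem}\label{th:compare}
Every weighted graph $G$ satisfies
\[
\tfrac13\,\rho_M(G_1)\leq\rho(G)\leq3\,\rho_M(G_1).
\]
\end{theorem}

\begin{proof}
Let us fix $f\in E_1$, a game $v$ and a coalition $A$. We set $g=(v_A)^{G_1}$ and
\[
X=\sum_{T\supseteq f}\pi(T)\sum_{i\in A\cap T}\Delta_ig(T).
\]
In a random order of arrival, let $T_f$ be the coalition formed when the second end-vertex of $f$ arrives. For $T\supseteq f$ we have $\Pb(T_f=T)=2\pi(T)$. Hence (\ref{eq:euler}) gives
\begin{equation}\label{eq:Tf}
\Ex\,g(T_f)\leq2X.
\end{equation}

The marginal contributions to $g$ made before $T_f$ is formed are non-negative and add up to at most $g(T_f)$. Thus $\Phi_A(g)\leq\Ex\,g(T_f)+X\leq3X$. By (\ref{eq:G1}) and (\ref{eq:support}),
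\[
\Phi_A(\ov)\geq X\geq\tfrac13\Phi_A(g)\geq\tfrac13\rho_M(G_1)\,g(A).
\]
As $g(A)=v^{G_1}(A)\geq\ov(A)$, the first inequality is proved.

Let now $h=\overline{v_A}$. This game coincides with $g$ on the supersets of $f$. The marginal contributions to $h$ of the members of $T_f$ add up to $g(T_f)$, and the later ones are the same as in $g$. By (\ref{eq:Tf}), $\Phi_{A\cup f}(h)\leq3X$. Since $h(A\cup f)\geq g(A)=v^{G_1}(A)$, we get
\[
\rho(G)\,v^{G_1}(A)\leq\Phi_{A\cup f}(h)\leq3X\leq3\Phi_A(g)\leq3\Phi_A(v^{G_1}).
\]
This proves the second inequality.
\end{proof}

\begin{corollary}\label{cor:third}
If $G_1$ is cycle-complete, then $\rho(G)\geq1/3$. No larger constant is valid, even for connected cycle-complete graphs $G$ with three edge-weights.
\end{corollary}

\begin{proof}
Theorem~\ref{th:NB} gives $\rho_M(G_1)=1$, and the bound follows.

For $s\geq2$, take the complete graph on $A=\{1,\dots,s^2\}$, with weight $3$ on the edges $\{i,i+1\}$ and weight $2$ on the others. Add two vertices $y,z$, an edge $\{1,y\}$ of weight $2$ and an edge $f=\{y,z\}$ of weight $1$. Let $S=\{s,2s,\dots,s^2\}$ and consider the convex game $v(T)=\max(|T\cap S|-1,0)$. Then $\ov(A)=\ov(N)=s-1$.

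If $f\subseteq T$, then $\ov(T)=v(T)$. Otherwise only edges of weight $3$ can remain in $T$, so $\ov(T)$ is at most the number of intervals $\{js,\dots,(j+1)s\}$ contained in $T$. By (\ref{eq:owen}), each of $y$ and $z$ receives at least
\[
\int_0^1t\,(st-1-st^{s+1})\,dt\geq\frac s3-\frac32.
\]
Hence $\Phi_A(\ov)\leq s/3+2$ and $\rho(G)\leq(s/3+2)/(s-1)$, which tends to $1/3$.
\end{proof}

\section{Bounds independent of the number of players}\label{sec:classes}

\subsection{Forests}

We assume in this subsection that $G_1$ is a forest with at least one edge. (If $G_1$ has no edge, then $\ov=0$ and $\rho(G)=1$.) The edges of $E_1$ are arbitrary. Let
\[
\Lambda(T)=\{e\in E(T):w(e)>\sigma(T)\}
\]
be the set of edges which remain in $T$. It is a subset of $E\setminus E_1$ and it increases with $T$. An edge $e$ of $G_1$ is the only path of $G_1$ between its end-vertices. Therefore
\begin{equation}\label{eq:ue}
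\overline{u_e}(T)=1\iff e\in\Lambda(T).
\end{equation}

\begin{theorem}\label{th:forest}
If $G_1$ is a forest with at least one edge, then
\begin{equation}\label{eq:formula}
\rho(G)=\min\bigl\{\Phi_{e\cup f}(\overline{u_e}):e,f\in E,\ w(f)<w(e)\bigr\}\geq\frac56.
\end{equation}
The value $5/6$ is attained by the path with successive weights $1,2,2,2,1$.
\end{theorem}

The inequality in (\ref{eq:formula}) is the content of the following lemma.

\begin{lemma}\label{lem:sixth}
If $G_1$ is a forest and $w(f)<w(e)$, then $\Phi_{N\setminus(e\cup f)}(\overline{u_e})\leq1/6$.
\end{lemma}

\begin{proof}
Let $V=N\setminus e$, $f'=f\setminus e$ and $\mathcal L=\{h\setminus e:h\in E,\ w(h)<w(e)\}$. The members of $\mathcal L$ have one or two elements, and $f'\in\mathcal L$. We call $X\subseteq V$ \emph{free} if it contains no member of $\mathcal L$. We call $z$ \emph{pivotal} for $X$ if $X-z$ is free and $X+z$ is not. By (\ref{eq:owen}) and (\ref{eq:ue}), we have to bound
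\[
\int_0^1t^2J(t)\,dt,\qquad\text{where }
J(t)=\sum_{z\in V\setminus f'}\Pb(z\text{ is pivotal for }V_t).
\]

\noindent\textbf{Case 1.} Every member of $\mathcal L$ meets $f'$.

If $z\notin f'$ is pivotal for $X$, then $\{b,z\}\in\mathcal L$ for some $b\in f'\cap X$. As $X-z$ is free, $f'$ has a second element, which is not in $X$. Moreover, $X$ contains no other $z'\notin f'$ with $\{b,z'\}\in\mathcal L$. If $m$ elements outside $f'$ form a member of $\mathcal L$ with $b$, the contribution of $b$ to the integral is thus at most
\[
m\int_0^1t^3(1-t)^m\,dt=\frac{6m}{(m+1)(m+2)(m+3)(m+4)}\leq\frac1{20}.
\]
The integral is at most $1/10$.

\medskip
\noindent\textbf{Case 2.} Some $h'\in\mathcal L$ is disjoint from $f'$.

We can assume $|f'|=|h'|=2$. Indeed, if one of these sets is a singleton $\{b\}$, we add a new element $b^*$ to $V$, add $\{b,b^*\}$ to $\mathcal L$, and use this pair instead. Since $\{b\}$ stays in $\mathcal L$, the element $b^*$ has no effect on freeness and $J$ is unchanged.

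Let $\mathcal M$ be either $\{f'\}$ or $\{f',h'\}$. We partition $V$ into \emph{cells}, namely the members of $\mathcal M$ and the remaining singletons, and we denote by $C_z$ the cell of $z$. For $t<1$, let $W_t$ be $V_t$ conditioned on containing no member of $\mathcal M$. The traces of $W_t$ on the cells are independent and have at most one element. The probability $p_z(t)$ that $z\in W_t$ is $t/(1+t)$ if $C_z\in\mathcal M$, and $t$ otherwise. These probabilities increase with $t$, so $W_t$ is stochastically increasing. Let
\[
q_{\mathcal M}(t)=\Pb(W_t\text{ is free})=\frac{\Pb(V_t\text{ is free})}{(1-t^2)^{|\mathcal M|}},
\]
and let $\kappa_z(t)$ be the probability that $z$ is pivotal for $W_t\setminus C_z$. The function $q_{\mathcal M}$ is a polynomial in the $p_z$, so it extends smoothly to $[0,1]$. For each cell $C$ it equals $\Pb(W_t\setminus C\text{ is free})-\sum_{z\in C}p_z\kappa_z$. The chain rule gives
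\begin{equation}\label{eq:derivative}
-q_{\mathcal M}'(t)=\sum_{z\in V}p_z'(t)\,\kappa_z(t).
\end{equation}

Take first $\mathcal M=\{f'\}$. If $z\notin f'$ is pivotal for $V_t$, then $f'\not\subseteq V_t$. Hence the terms of (\ref{eq:derivative}) with $z\notin f'$ add up to $J(t)/(1-t^2)$. The other terms are non-negative, so
\begin{equation}\label{eq:J}
J(t)\leq-(1-t^2)\,q_{\{f'\}}'(t).
\end{equation}

Take now $\mathcal M=\{f',h'\}$. We show that $\Gamma(s)=q_{\mathcal M}(\sqrt s)$ is convex on $[0,1]$. Each $p_z'$ is positive and non-increasing, so by (\ref{eq:derivative}) it is enough to show that $\kappa_z(t)/t$ is non-increasing. If $\{z\}\in\mathcal L$, then $\kappa_z(t)$ is the probability that $W_t\setminus C_z$ is free, which is itself non-increasing. Otherwise, let $z_1,\dots,z_m$ be the elements outside $C_z$ which form a member of $\mathcal L$ with $z$. Splitting according to the first of them that belongs to $W_t$, we get
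\[
\frac{\kappa_z(t)}t=\sum_{j=1}^m\frac{p_{z_j}(t)}t\,
\Pb\bigl(W_t\setminus C_z\text{ is free and avoids }z_1,\dots,z_{j-1}\bigm|z_j\in W_t\bigr).
\]
The conditioning fixes the trace on one cell and leaves the others unchanged, and the event is preserved by taking subsets. So both factors of each term are non-increasing, and $\Gamma$ is convex.

Let $1-\beta s$ be the affine function which agrees with $\Gamma$ at $0$ and at $1/2$. It lies above $\Gamma$ on $[0,1/2]$ and below $\Gamma$ on $[1/2,1]$. We use (\ref{eq:J}), integrate by parts, and set $s=t^2$. Since $q_{\{f'\}}(t)=(1-t^2)\Gamma(t^2)$, we obtain
\begin{align*}
\int_0^1t^2J(t)\,dt&\leq\int_0^1(1-2s)(1-s)\,\Gamma(s)\,ds\\
&\leq\int_0^1(1-2s)(1-s)(1-\beta s)\,ds=\frac16,
\end{align*}
because $\int_0^1s(1-2s)(1-s)\,ds=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:forest}]
Let $\alpha$ be the minimum in (\ref{eq:formula}). Lemma~\ref{lem:sixth} gives $\alpha\geq5/6$. As $\overline{u_e}(e\cup f)=1$, we have $\rho(G)\leq\alpha$. Let us prove the reverse inequality.

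For $L\subseteq E\setminus E_1$, let $r(L)$ be the sum of $v(C)$ over the components $C$ of $(N,L)$. Then $\ov(T)=r(\Lambda(T))$. As $G_1$ is a forest, a new edge always joins two components $C$ and $C'$, and it adds $v(C\cup C')-v(C)-v(C')$ to $r$. By (\ref{eq:merge}), this gain is non-negative and non-decreasing in $L$. So the link game $r$ is monotone and convex, as observed by \citet{NB}.

Let us fix $A\subseteq N$ and list $\Lambda(A)$ as $e_1,\dots,e_m$ by non-increasing weight. We set
\[
y_j=r(\{e_1,\dots,e_j\})-r(\{e_1,\dots,e_{j-1}\}),\qquad
g(T)=r(\Lambda(T)\cap\Lambda(A)).
\]
Then $y_j\geq0$ and $\sum_jy_j=g(N)=\ov(A)$. Convexity of $r$ applied to $\Lambda(T-i)$ and $\Lambda(T)\cap\Lambda(A)$, together with monotonicity, gives $\Delta_i\ov(T)\geq\Delta_ig(T)$. Hence $\Phi_A(\ov)\geq\Phi_A(g)$.

Let $z\in T\setminus A$. No edge of $\Lambda(A)$ is incident to $z$. Therefore the edges of $\Lambda(A)$ in $\Lambda(T)\setminus\Lambda(T-z)$ have weight at most $\sigma(T-z)$, and they are strictly lighter than all edges of $\Lambda(T-z)$. Let us add them to $\Lambda(T-z)\cap\Lambda(A)$ by increasing index. When $e_j$ is added, only edges of smaller index are present, so $r$ increases by at most $y_j$. By (\ref{eq:ue}),
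\[
\Delta_zg(T)\leq\sum_jy_j\,\Delta_z\overline{u_{e_j}}(T).
\]
The coalition $A$ contains $e_j$ and a lighter edge, so $\Phi_{N\setminus A}(\overline{u_{e_j}})\leq1-\alpha$. It follows that $\Phi_{N\setminus A}(g)\leq(1-\alpha)\,\ov(A)$, that is, $\Phi_A(g)\geq\alpha\,\ov(A)$. This proves (\ref{eq:formula}).

On the path with weights $1,2,2,2,1$, let $e$ be the middle edge and let $f,h$ be the extreme edges. A player outside $e\cup f$ contributes to $\overline{u_e}$ exactly when these three disjoint pairs are completed in the order $e,h,f$. This has probability $1/6$.
\end{proof}

\subsection{Biconnected components of small diameter}

A graph is cycle-complete when its biconnected components have diameter at most $1$. Any bound on this diameter gives a guarantee.

\begin{theorem}\label{th:diameter}
Let $d\geq1$. If every biconnected component of $G_1$ has diameter at most $d$, then $\rho(G)\geq1/(d+3)$.
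\end{theorem}

\begin{proof}
The blocks of $\Pm(A)$ are connected in $G_1$. It is therefore enough to prove $(d+3)\,\Phi_F(\ov)\geq v(F)$ for every $F$ connected in $G_1$. Let $K$ be obtained from $G_1$ by making each biconnected component complete. Then $K$ is cycle-complete, and $v^K$ is convex by Theorem~\ref{th:NB}.

Let us fix $f\in E_1$ and $i_0\in F$. In the component of $G_1$ containing $F$, each biconnected component $B$ has a unique vertex $t(B)$ closest to $i_0$. Each $i\in F-i_0$ lies in exactly one biconnected component $B_i$ with $t(B_i)\neq i$. Let $Q_i$ consist of $f$ and of the vertices of a shortest path of $G_1$ from $i$ to $t(B_i)$, and let $Q_{i_0}=f+i_0$. Then $|Q_i|\leq d+3$. For $T\subseteq N$, we set $T^*=\{i\in F:Q_i\subseteq T\}$.

\begin{claim}\label{cl:star}
For all $i\in T^*$, we have $\Delta_i\ov(T)\geq\Delta_iv^K(T^*)$.
\end{claim}

Let $C$ and $C^*$ be the components of $i$ in $G_1[T]$ and in $K[T^*]$. Two members of $T^*$ adjacent in $K$ lie in a common biconnected component $B$, and both are connected to $t(B)$ in $G_1[T]$. Hence $C^*\subseteq C$.

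Let $C_1,\dots,C_p$ be the components of $G_1[C-i]$. Suppose that some $C_j$ meets two components of $K[C^*-i]$. Each of these two components contains a neighbor of $i$ in $K$. The two neighbors are linked by a path of $K$ avoiding $i$, so they lie on a cycle and are adjacent, a contradiction. Thus the sets $C^*\cap C_j$ refine the components of $K[C^*-i]$. As $f\subseteq T$, we can use (\ref{eq:G1}), then (\ref{eq:merge}) and superadditivity:
\[
\Delta_i\ov(T)\geq v(C)-\sum_jv(C_j)\geq v(C^*)-\sum_jv(C^*\cap C_j)\geq\Delta_iv^K(T^*).
\]
This proves Claim~\ref{cl:star}.

The game $g(T)=v^K(T^*)$ satisfies $g(N)=v(F)$. Removing $z$ from $T$ removes from $T^*$ the players $i$ with $z\in Q_i$. By (\ref{eq:remove}) applied to $v^K$, and by Claim~\ref{cl:star},
\[
\sum_{z\in T}\Delta_zg(T)\leq\sum_{i\in T^*}|Q_i|\,\Delta_iv^K(T^*)\leq(d+3)\sum_{i\in F\cap T}\Delta_i\ov(T).
\]
Multiplying by $\pi(T)$ and summing over $T$ gives $v(F)\leq(d+3)\,\Phi_F(\ov)$.
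\end{proof}

\section{Arbitrary graphs}\label{sec:order}

We recall that $\psi$ is defined by (\ref{eq:psi}).

\begin{theorem}\label{th:order}
There are constants $c_1,c_2>0$ such that, for all sufficiently large $n$, the minimum of $\rho(G)$ over the weighted graphs with $n$ vertices lies between $c_1\psi(n)$ and $c_2\psi(n)$. The same holds for the minimum of $\rho_M(H)$ over the graphs with $n$ vertices.
\end{theorem}

We prove both bounds for $\rho_M$ and then transfer them to $\rho$. Throughout the section, $n$ is assumed to be larger than a suitable absolute constant.

\subsection{Upper bound}

In the construction, a coalition links two players by a long path, and the other players provide a second connection which almost always lasts longer when players leave at random. This second connection is a grid, in the spirit of the hammock networks of \citet{MS}. It is analyzed by the path counting arguments of percolation theory \citep{Grimmett}.

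\begin{proposition}\label{prop:upper}
There are connected graphs $H$ with $n$ vertices and $\rho_M(H)=O(\psi(n))$.
\end{proposition}

\begin{proof}
Let $W=\lceil4\ln n/\ln\ln\ln n\rceil$ and $L=\lceil\ln W\rceil$, so that $L\sim\ln\ln n$. In the square grid on $\{0,\dots,L\}\times\{1,\dots,W\}$, contract column $0$ to a vertex $a$ and column $L$ to a vertex $b$. The resulting graph $R$ has $M$ edges, with $LW\leq M\leq2LW$. Let $\ell=\lfloor(n-2)/(2M)\rfloor$.

For each edge of $R$, take a new path with $\ell$ vertices, called a \emph{wire}, and assign its two ends to the two end-vertices of the edge. The graph $H$ contains $a$, $b$ and the wires. Each of $a$ and $b$ is adjacent to the ends assigned to it. For every other vertex of $R$, the ends assigned to it are pairwise adjacent. Finally, $H$ contains a further path from $a$ to $b$ with $n-2-M\ell\geq M\ell$ inner vertices. Let $A$ be the vertex set of this path, and let $g=(u_{\{a,b\}})^H$. Then $g(T)=1$ if and only if $A\subseteq T$, or $T$ contains $a$, $b$ and all the wires of some path of $R$ from $a$ to $b$.

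Let the players leave at independent exponential times of mean $\ell$. The wires are then intact at time $t$ independently, with probability $\eu^{-t}$. Let $\tau$ be the first time at which the intact wires contain no path of $R$ from $a$ to $b$. Let $\tau'$ be the first departure time of an inner vertex of $A$; it is exponential with rate at least $M$. The departure of $a$ or $b$ can lower the worth only before time $\max(\tau,\tau')$. The departure of an inner vertex of $A$ can lower it only if $\tau<\tau'$. Hence
\begin{equation}\label{eq:race}
\Phi_A(g)\leq\frac2\ell\,\Ex(\tau+\tau')+\Pb(\tau<\tau').
\end{equation}

A path of $R$ from $a$ to $b$ has at least $L$ edges, and at most $W3^j$ such paths have $j$ edges. As $W\leq\eu^L$, we have for $t\geq3$
\[
\Pb(\tau>t)\leq2W(3\eu^{-t})^L\leq2(3\eu^{1-t})^L\leq6\eu^{1-t}.
\]
So $\Ex\tau\leq4$, and the first term of (\ref{eq:race}) is at most $10/\ell$.

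If $\tau\leq t$, then by planar duality some path of the dual grid, from top to bottom, crosses only edges whose wires are broken at time $t$. Such a path crosses at least $W$ edges, and at most $L3^j$ such paths cross $j$ edges. Each wire is broken with probability at most $t$. Taking $t=L^{-1/2}$, we get
\[
\Pb(\tau<\tau')\leq\Pb(\tau\leq t)+\Pb(\tau'>t)
\leq2L\Bigl(\frac3{\sqrt L}\Bigr)^{W}+\eu^{-W\sqrt L}\leq L^{-W/3}\leq\frac1n.
\]
Since $g(A)=1$, we conclude that $\rho_M(H)\leq10/\ell+1/n=O(LW/n)=O(\psi(n))$.
\end{proof}

\subsection{Lower bound}

If a coalition is paid very little, its worth is destroyed by few random departures. We show that these departures often contain a much smaller separating set. This set leaves first often enough, and in a suitable order, to pay the coalition more than was assumed.

\begin{proposition}\label{prop:lower}
Let $k=\lfloor n\psi(n)/6\rfloor$. For $n$ sufficiently large, every graph $H$ with $n$ vertices satisfies $\rho_M(H)\geq k/(2n)$.
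\end{proposition}

\begin{proof}
By contradiction, suppose that $\Phi_A(v^H)<\frac k{2n}v^H(A)$ for some $v$ and $A$. Both sides are additive over the components of $H[A]$, so we can assume that $A$ is connected, and then that $v(A)=1$. Let $g=(v_A)^H$ and $\alpha=\Phi_A(g)$. By (\ref{eq:support}), $\alpha<k/(2n)$.

The \emph{loss} caused by $X\subseteq N$ is $\eta(X)=1-g(N\setminus X)$. It lies in $[0,1]$, it is non-decreasing in $X$, and it vanishes if $X\cap A=\emptyset$. The players leave in a uniformly random order, and $D_j$ is the set of the first $j$ to leave.

\begin{claim}\label{cl:early}
We have $\Ex\,\eta(D_k)\geq1/2$ and $\sum_{i\in A}\Delta_iv(A)\leq k$.
\end{claim}

\begin{proof}[Proof of Claim~\ref{cl:early}]
We have
\[
\alpha=\sum_{j=0}^{n-1}\frac1{n-j}\,\Ex\sum_{i\in A\setminus D_j}\Delta_ig(N\setminus D_j).
\]
By (\ref{eq:euler}), each of the first $k$ terms is at least $\frac1n\Ex\,g(N\setminus D_k)$, which gives the first inequality. The term $j=0$ gives the second, because $\Delta_ig(N)\geq\Delta_iv(A)$.
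\end{proof}

We now divide $A$ into a few small pieces. A walk around a spanning tree of $H[A]$ covers $A$ with a sequence of fewer than $2n$ vertices. We cut this sequence into at most $k^3$ consecutive segments, each with at most $3n/k^3$ terms. Their vertex sets $Y_1,Y_2,\dots$ are connected in $H$. The sets $U_p=Y_p\setminus(Y_1\cup\dots\cup Y_{p-1})$ are disjoint and cover $A$.

For $T\subseteq A$, let $c(T)=1-v(T)-v(A\setminus T)$. The function $c$ is submodular with values in $[0,1]$. In particular,
\begin{equation}\label{eq:sub}
\max\bigl(c(T\cup T'),c(T\cap T')\bigr)\leq c(T)+c(T').
\end{equation}
For $p\neq q$, let $T_{pq}$ minimize $c(T)$ subject to $U_p\subseteq T\subseteq A\setminus U_q$, and let $\lambda_{pq}=c(T_{pq})$. We say that $X$ \emph{separates} $Y_p$ from $Y_q$ if $X$ avoids both sets and they lie in different components of $H[N\setminus X]$. Let $\mathcal E_{pq}$ be the event that $D_{2k}$ avoids $Y_p\cup Y_q$ and that $D_k$ separates $Y_p$ from $Y_q$. We set $\varepsilon=1/(4k^6)$.

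\begin{claim}\label{cl:pair}
There exist $p\neq q$ with $\lambda_{pq}\geq\varepsilon$ and $\Pb(\mathcal E_{pq})\geq\varepsilon$.
\end{claim}

\begin{proof}[Proof of Claim~\ref{cl:pair}]
Let $A'$ be the union of the sets $U_p$ such that $D_{2k}$ avoids $Y_p$. A given $Y_p$ meets $D_{2k}$ with probability at most $6/k^2$. By (\ref{eq:remove}) and Claim~\ref{cl:early},
\begin{equation}\label{eq:Aprime}
\Ex\bigl(1-v(A')\bigr)\leq6/k.
\end{equation}
Let $C_1,\dots,C_m$ be the non-empty traces on $A'$ of the components of $H[N\setminus D_k]$. Each of them is a union of sets $U_p$, and $g(N\setminus D_k)\geq\sum_jv(C_j)$. We show that
\begin{equation}\label{eq:pairs}
v(A')-\sum_jv(C_j)\leq\sum_{p\neq q}\lambda_{pq}\mathbf 1_{\mathcal E_{pq}}.
\end{equation}
This is clear if $m\leq1$. Otherwise, let $T_j=\bigcup_p\bigcap_qT_{pq}$, where $p$ and $q$ run over the indices with $\emptyset\neq U_p\subseteq C_j$ and $\emptyset\neq U_q\subseteq A'\setminus C_j$. Then $T_j\cap A'=C_j$. By (\ref{eq:remove}) and then (\ref{eq:merge}),
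\[
v(A')-\sum_jv(C_j)\leq\sum_j\bigl(v(A')-v(A'\setminus C_j)-v(C_j)\bigr)\leq\sum_jc(T_j).
\]
By (\ref{eq:sub}), $c(T_j)$ is at most the sum of $\lambda_{pq}$ over the pairs used to define $T_j$. The event $\mathcal E_{pq}$ holds for these pairs, and an ordered pair is used for at most one $j$. This proves (\ref{eq:pairs}).

Claim~\ref{cl:early}, (\ref{eq:Aprime}) and (\ref{eq:pairs}) give $\sum_{p\neq q}\lambda_{pq}\Pb(\mathcal E_{pq})\geq1/2-6/k\geq1/4$. The sum has at most $k^6$ terms, and both factors of each term are at most $1$.
\end{proof}

We fix such a pair and call $X$ a \emph{separator} if it separates $Y_p$ from $Y_q$. Let $x=\lceil8k/\log_2k\rceil$, so that $x\leq2k$. The next step is a sprinkling argument, of a kind familiar in percolation theory.

\begin{claim}\label{cl:small}
With probability at least $\varepsilon/2$, the set $D_{2k}$ contains a separator with exactly $x$ elements.
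\end{claim}

\begin{proof}[Proof of Claim~\ref{cl:small}]
Let $D$ be a set of $2k$ players which avoids $Y_p\cup Y_q$ and contains no separator of size $x$. Then it contains no smaller separator either. Give capacity $1$ to the vertices of $D$ and capacity $x$ to the others. By the max-flow min-cut theorem, there are $x$ paths from $Y_p$ to $Y_q$, not necessarily distinct, such that each vertex of $D$ lies on at most one of them. At least $x/2$ of these paths contain at most $4k/x\leq\frac12\log_2k$ vertices of $D$.

A uniformly random subset of $D$ avoids each of the latter paths with probability at least $k^{-1/2}$, and these events are independent. It is thus a separator with probability at most $\exp(-x/(2\sqrt k))$. It has exactly $k$ elements with probability at least $1/(2k+1)$. Therefore
\[
\Pb(\mathcal E_{pq}\mid D_{2k}=D)\leq(2k+1)\exp\bigl(-4\sqrt k/\log_2k\bigr)\leq\varepsilon/2.
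\]
As $\Pb(\mathcal E_{pq})\geq\varepsilon$, the claim follows.
\end{proof}

We can now conclude. Let $X$ be a separator, and let $T$ be the trace on $A$ of the component of $H[N\setminus X]$ containing $Y_p$. Superadditivity and monotonicity give $g(N\setminus X)\leq v(T)+v(A\setminus T)$, so $\eta(X)\geq c(T)\geq\lambda_{pq}\geq\varepsilon$. Given $D_{2k}$, the set $D_x$ is uniform among its subsets of size $x$. By Claim~\ref{cl:small},
\[
\Ex\,\eta(D_x)\geq\frac{\varepsilon^2}2\binom{2k}x^{-1}.
\]
Given $D_x=X$, with probability $\binom x{|X\cap A|}^{-1}\geq2^{-x}$ all members of $X\setminus A$ leave before all members of $X\cap A$. The former then cause no loss, so the marginal contributions of the latter add up to $\eta(X)$. Hence
\[
\alpha\geq2^{-x}\,\Ex\,\eta(D_x)\geq\frac{\varepsilon^2}2\Bigl(\frac{4\eu k}x\Bigr)^{-x}.
\]
We have $\varepsilon=n^{-o(1)}$ and
\[
x\ln\frac{4\eu k}x\sim8\ln2\;\frac{k\ln\ln k}{\ln k}\sim\frac{8\ln2}6\,\ln n.
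\]
Since $(8\ln2)/6<0.93$, we get $\alpha\geq n^{-0.93}$ for large $n$. This contradicts $\alpha<k/(2n)=n^{-1+o(1)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:order}]
Propositions~\ref{prop:upper} and~\ref{prop:lower} prove the statement on $\rho_M$. The lower bound on $\rho$ follows by Theorem~\ref{th:compare}. For the upper bound, take the graph $H$ of Proposition~\ref{prop:upper} with $n-1$ vertices. Give weight $2$ to its edges, and attach a new vertex $y$ by one edge $f$ of weight $1$. In the resulting weighted graph $G$, the graph $G_1$ is $H$ together with an isolated vertex. Taking $y$ as a null player shows $\rho_M(G_1)\leq\rho_M(H)$, so $\rho(G)\leq3\rho_M(H)=O(\psi(n))$.
\end{proof}

\begin{remark}
This last graph $G$ is connected and has only two edge-weights. For a connected coalition $T$, we have $\ov(T)=v(T-y)$ if $f\subseteq T$, and $\ov(T)=0$ otherwise. So $\ov$ satisfies the convexity inequality whenever $A$, $B$ and $A\cap B$ are connected, which is the $\mathcal F$-convexity of \citet{GS} and \citet{Skoda19}. Hence neither a small number of weights nor $\mathcal F$-convexity of the restricted games improves the order of the worst case. Taking $n=d$ also shows that the bound of Theorem~\ref{th:diameter} is optimal up to a factor polylogarithmic in $d$.
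\end{remark}

\begin{thebibliography}{99}

\bibitem[Bousquet et~al.(2015)]{BLV}
Bousquet, N., Li, Z., and Vetta, A. (2015).
Coalition games on interaction graphs: a horticultural perspective.
arXiv:1502.07713.

\bibitem[Grabisch and Skoda(2012)]{GS}
Grabisch, M. and Skoda, A. (2012).
Games induced by the partitioning of a graph.
\emph{Annals of Operations Research}, 201:229--249.

\bibitem[Grimmett(1999)]{Grimmett}
Grimmett, G. (1999).
\emph{Percolation}, second edition. Springer.

\bibitem[Meir et~al.(2013)]{Meir}
Meir, R., Zick, Y., Elkind, E., and Rosenschein, J.~S. (2013).
Bounding the cost of stability in games over interaction networks.
In \emph{Proceedings of the 27th AAAI Conference on Artificial Intelligence}.

\bibitem[Moore and Shannon(1956)]{MS}
Moore, E.~F. and Shannon, C.~E. (1956).
Reliable circuits using less reliable relays.
\emph{Journal of the Franklin Institute}, 262:191--208 and 281--297.

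\bibitem[Myerson(1977)]{Myerson}
Myerson, R.~B. (1977).
Graphs and cooperation in games.
\emph{Mathematics of Operations Research}, 2:225--229.

\bibitem[Owen(1972)]{Owen}
Owen, G. (1972).
Multilinear extensions of games.
\emph{Management Science}, 18:P64--P79.

\bibitem[Shapley(1971)]{Shapley}
Shapley, L.~S. (1971).
Cores of convex games.
\emph{International Journal of Game Theory}, 1:11--26.

\bibitem[Skoda(2017a)]{Skoda17a}
Skoda, A. (2017a).
Inheritance of convexity for partition restricted games.
\emph{Discrete Optimization}, 25:6--27.

\bibitem[Skoda(2017b)]{Skoda17b}
Skoda, A. (2017b).
Inheritance of convexity for the $\Pm$-restricted game.
arXiv:1708.02675.

\bibitem[Skoda(2019)]{Skoda19}
Skoda, A. (2019).
Convexity of graph-restricted games induced by minimum partitions.
\emph{RAIRO Operations Research}, 53:841--866.

\bibitem[Skoda(2020)]{Skoda20}
Skoda, A. (2020).
Inheritance of convexity for the $\tilde{\mathcal P}_{\min}$-restricted game.
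arXiv:2008.08410.

\bibitem[Skoda and Venel(2022)]{SV}
Skoda, A. and Venel, X. (2022).
Weighted average-convexity and cooperative games.
arXiv:2206.14112.

\bibitem[Slikker(2000)]{Slikker}
Slikker, M. (2000).
Inheritance of properties in communication situations.
\emph{International Journal of Game Theory}, 29:241--268.

\bibitem[van den Nouweland and Borm(1991)]{NB}
van den Nouweland, A. and Borm, P. (1991).
On the convexity of communication games.
\emph{International Journal of Game Theory}, 19:421--430.

\end{thebibliography}

\end{document}
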